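# On the spectral gap of second-order Markov chains: elementary proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite, irreducible, aperiodic and reversible Markov chain which is not an i.i.d. sequence. Diaconis and Miclo proved that its spectral gap has a positive derivative in the direction of any trajectorially reversible second order kernel which strictly favors every allowed non-backtracking move. We give a short proof of this theorem, for eigenvalues of any multiplicity, in which compactness and the intermediate value theorem replace analytic perturbation theory. A classical computation on oriented edges also recovers their explicit optimization of the gap on finite Abelian groups, and extends it to finite connected regular graphs of degree at least two.

**Keywords:** second order Markov chains, trajectorial reversibility, spectral gap, non-backtracking walks.

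**MSC2020:** first: 60J10, secondary: 15A18, 05C81.

## 1 Introduction

A reversible Markov chain loses time by undoing its last move. Neal [10] showed that discouraging such returns can reduce the asymptotic variance of empirical averages. Diaconis and Miclo [4] established a counterpart for the rate of convergence to equilibrium. The purpose of this note is to prove their result by elementary means.

Let $L$ be an irreducible Markov kernel on a finite set $V$, reversible with respect to a probability measure $\nu$, and put $m(x,y):=\nu(x)L(x,y)$. A *second order Markov kernel* $M$ gives the probability $M(x,y;z)$ of moving to $z$ from $y$ when the previous position was $x$. It is *trajectorially reversible* with respect to $m$ if

$$\forall\ x,y,z\in V,\qquad m(x,y)M(x,y;z)\;=\;m(z,y)M(z,y;x). \tag{1}$$

Summing over $x$ shows that $m$ is then invariant for the transition operator of the chain of consecutive pairs,

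$$M[F](x,y)\;:=\;\sum_{z}M(x,y;z)F(y,z).$$

Let $\Theta_*(M)$ be the spectrum of this operator on the complex functions $F$ which are centered, meaning that $m[F]=0$. The *spectral gap* is

$$\lambda(M)\;:=\;1-\max\{|\zeta|\,:\,\zeta\in\Theta_*(M)\}.$$

The state space may be either $V^2$ or the support of $m$. Theorem 1 and its proof hold for both choices. The set $\Theta_*(L)$ and the gap $\lambda(L)$ are defined likewise, using the functions $f$ on $V$ with $\nu[f]=0$.

The original chain corresponds to $M^{(0)}(x,y;z):=L(y,z)$, which satisfies (1). Let $M^{(1)}$ be a second order Markov kernel satisfying (1) and

$$M^{(1)}(x,y;z)\;>\;L(y,z)\qquad\text{whenever } z\neq x \text{ and } L(x,y)L(y,z)>0. \tag{2}$$

For $a\in[0,1]$, set $M^{(a)}:=(1-a)M^{(0)}+aM^{(1)}$. We write $L\neq\nu$ when some row of $L$ differs from $\nu$. The main result is Theorem 1 of [4], together with the refinement on individual eigenvalues announced after it.

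**Theorem 1** *In the above setting, suppose that $L$ is aperiodic and $L\neq\nu$. Then $a\mapsto\lambda(M^{(a)})$ has a finite and positive right derivative at $0$.*

*Furthermore, let $a\mapsto\zeta(a)\in\Theta_*(M^{(a)})$ be continuous on some interval $[0,\epsilon)$, with $\zeta(0)\neq0$. Then the right derivative $\zeta'(0)$ exists, both $\zeta(0)$ and $\zeta'(0)$ are real, and $\zeta(0)\zeta'(0)<0$.*

The difficulty is that $M^{(a)}$ is in general not self-adjoint and that multiple eigenvalues may split. The proof in [4] begins with the spectral decomposition of $M^{(0)}$. It then takes from Kato [6] branches of eigenvalues and eigenvectors which are analytic for small $a>0$ and continuous at $0$. The eigenvalue equation is differentiated along these branches, and the derivative of the eigenvector is removed by computing the adjoint of $M^{(a)}$. One could instead quote the first order perturbation theorem for semisimple eigenvalues, but this moves the work into the construction of spectral projectors by contour integrals, see [6, Chapter II] or Texier [11].

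Our proof needs none of these tools. Computing one expectation in two ways shows that the difference quotient of the gap has only finitely many limit points at $0$, all positive. This quotient is continuous, so its limit points form an interval, and therefore it converges. The only perturbation result used is that the spectral radius of a matrix is continuous in its entries. We retain two ideas from [4]: testing against an eigenfunction evaluated at the earlier position, and reading the sign from a Dirichlet form. Restricting the perturbation to an eigenspace is classical [6], as is the connectedness of limit sets.

The second theorem of [4] follows the gap for all $a\in[0,1]$ in a homogeneous situation. Suppose that $V$ is a connected graph in which every vertex has exactly $d\geq2$ neighbors, a vertex being allowed to be its own neighbor. Let $L$ be the simple random walk. Take the set of oriented edges $(x,y)$ as state space, and let $M^{(1)}(x,y;\cdot)$ be uniform on the $d-1$ neighbors of $y$ other than $x$.

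**Theorem 2** *For such a graph, write $\lambda:=\lambda(L)$ and*

$$s:=\sqrt{\lambda(2-\lambda)},\qquad a_0:=(d-1)\frac{1-s}{1+s}.$$

*Then $a\mapsto\lambda(M^{(a)})$ is nondecreasing on $[0,a_0\wedge1]$ and nonincreasing on $[a_0\wedge1,1]$. Its maximum is*

$$\Lambda\;=\;\begin{cases}\displaystyle 1-\sqrt{\frac{1-s}{1+s}} & \text{if } a_0\leq1,\\[3mm] \displaystyle 1-\frac{d}{2(d-1)}\left(1-\lambda+\sqrt{\Big(\frac{d-2}{d}\Big)^2-s^2}\,\right) & \text{if } a_0>1.\end{cases}$$

Theorem 2 of [4] is the case of the Cayley graph of a finite Abelian group with a symmetric generating set of cardinality $d$. In the HAL version of that statement, the leading "$1-$" is missing from the first value of $\Lambda$. This is a misprint, as formula (34) there shows.

The proof in [4] goes through characters, skew Kronecker products and a reduction to the discrete circle. These can be avoided by a computation familiar from graph zeta functions, for which we claim no novelty. At $a=1$, the mixing rate is due to Alon, Benjamini, Lubetzky and Sodin [1], and Kempton [7] derived it from a weighted form of the Ihara–Bass determinant formula [3]. Bartholdi [2] extended that formula to penalized backtracking. Since multiplicities play no role in the gap, we dispense with determinants. We adapt instead the incoming and outgoing sums used by Krzakala et al. [8] and the eigenfunctions used by Lubetzky and Peres [9]. The square-root acceleration conjectured in [4] concerns a different perturbation and is not considered here; see Eberle and Lörler [5].

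Theorem 1 is proved in the next section and Theorem 2 in Section 3. The two sections are independent.

## 2 Infinitesimal behavior of the spectrum

We work under the assumptions of Theorem 1. Thus $L$ is self-adjoint for $\langle f,g\rangle:=\nu[f\bar g]$, and $\Theta_*(L)\subset(-1,1)$. For $\theta\in\Theta_*(L)$, let $W_\theta$ be the corresponding eigenspace.

For any $F$, the function $M^{(0)}[F]$ depends only on the second variable. Hence, if $\theta\neq0$ and $F$ is nonzero and centered,

$$M^{(0)}[F]=\theta F\quad\Longleftrightarrow\quad \theta\in\Theta_*(L)\ \text{ and }\ F(x,y)=f(y)\text{ for some } f\in W_\theta. \tag{3}$$

Let $\mathbb E_a$ be the expectation under which $(X_0,X_1,X_2)$ has law $m(x,y)M^{(a)}(x,y;z)$. Then

$$\mathbb E_a=\mathbb E_0+a\Delta,\qquad\text{where }\Delta:=\mathbb E_1-\mathbb E_0.$$

By (1), each of these laws is invariant under the exchange of $X_0$ and $X_2$, and both $(X_0,X_1)$ and $(X_1,X_2)$ have law $m$. It follows that the form

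$$\mathcal E(f,g)\;:=\;-\Delta\big[\bar g(X_0)f(X_2)\big]$$

is Hermitian and that

$$2\,\mathcal E(f,f)\;=\;\Delta\big[|f(X_0)-f(X_2)|^2\big]\;=\;\sum_{x,y,z}m(x,y)\big(M^{(1)}(x,y;z)-L(y,z)\big)|f(x)-f(z)|^2. \tag{4}$$

By (2), every term of this sum is nonnegative. If the sum vanishes, then $f(x)=f(z)$ whenever $L^2(x,z)>0$, so that $L^2[f]=f$. As $\theta^2<1$, the form $\mathcal E$ is therefore positive definite on each $W_\theta$.

Let $\Sigma$ be the set of all eigenvalues, relative to $\langle\cdot,\cdot\rangle$, of the restrictions of $\mathcal E$ to the spaces $W_\theta$. It is a *finite* subset of $(0,\infty)$.

**Lemma 3** *Let $a_n\in(0,1]$ tend to $0$, and let $\zeta_n\in\Theta_*(M^{(a_n)})$ satisfy $\liminf|\zeta_n|>0$. Then there exist a real number $\theta\neq0$ and $\mu\in\Sigma$ such that, along a subsequence,*

$$\zeta_n\;=\;\theta-\frac{\mu}{\theta}\,a_n+o(a_n).$$

**Proof**

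Choose centered functions $F_n$ with $M^{(a_n)}[F_n]=\zeta_nF_n$ and $\max|F_n|=1$. Since $|\zeta_n|\leq1$, we can pass to a subsequence along which $\zeta_n\to\theta\neq0$ and $F_n\to F\neq0$. Then $M^{(0)}[F]=\theta F$. By (3), $\theta$ is real and $F(x,y)=f(y)$ with $f\in W_\theta\setminus\{0\}$.

Fix $g\in W_\theta$ and put $c_n:=\sum_{x,y}m(x,y)\bar g(x)F_n(x,y)$. We have

$$\mathbb E_{a_n}\big[\bar g(X_0)F_n(X_1,X_2)\big]=\zeta_nc_n,\qquad \mathbb E_0\big[\bar g(X_0)F_n(X_1,X_2)\big]=\theta c_n.$$

For the first equality, condition on $(X_0,X_1)$. For the second, condition on $(X_1,X_2)$: under $\mathbb E_0$ the conditional law of $X_0$ is $L(X_1,\cdot)$, by reversibility. Subtracting gives

$$\frac{\zeta_n-\theta}{a_n}\;c_n\;=\;\Delta\big[\bar g(X_0)F_n(X_1,X_2)\big]. \tag{5}$$

As $n\to\infty$, $c_n$ tends to $\langle L[f],g\rangle=\theta\langle f,g\rangle$, and the right-hand side tends to $-\mathcal E(f,g)$.

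For $g=f$, the limit of $c_n$ is nonzero, so $(\zeta_n-\theta)/a_n$ converges. Write its limit as $-\mu/\theta$. For arbitrary $g\in W_\theta$, the limit of (5) now reads $\mathcal E(f,g)=\mu\langle f,g\rangle$. Hence $\mu\in\Sigma$. ■

**Proof of Theorem 1**

The spectral radius $\rho(a):=1-\lambda(M^{(a)})$ is continuous on $[0,1]$. Since $L$ is self-adjoint and $L\neq\nu$, the set $\Theta_*(L)$ contains a nonzero number, so $r:=\rho(0)>0$ by (3). Consider the continuous function

$$q(a)\;:=\;\frac{\lambda(M^{(a)})-\lambda(M^{(0)})}{a}\;=\;\frac{r-\rho(a)}{a},\qquad a\in(0,1].$$

Given any sequence $a_n\to0_+$, apply Lemma 3 to eigenvalues $\zeta_n$ with $|\zeta_n|=\rho(a_n)$. Necessarily $\theta=\pm r$, and along the subsequence

$$\rho(a_n)\;=\;r\,\Big|1-\frac{\mu}{r^2}\,a_n+o(a_n)\Big|\;=\;r-\frac{\mu}{r}\,a_n+o(a_n).$$

Thus all limit points of $q$ at $0_+$, taken in $[-\infty,+\infty]$, lie in the finite set $\Sigma/r\subset(0,\infty)$. By the intermediate value theorem, every number between $\liminf_{a\to0_+}q(a)$ and $\limsup_{a\to0_+}q(a)$ is such a limit point. These two limits must then coincide, so $q$ converges to a finite positive number. This is the first assertion.

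For the second, Lemma 3 shows that $\theta:=\zeta(0)$ is real. It also shows that every sequence $a_n\to0_+$ has a subsequence along which $(\zeta(a_n)-\theta)/a_n$ converges to a point of the finite real set $-\Sigma/\theta$. So the imaginary part of $(\zeta(a)-\theta)/a$ tends to $0$, and its real part converges by the argument just used for $q$. We get $\theta\zeta'(0)\in-\Sigma\subset(-\infty,0)$. ■

**Remark 4** For the first assertion, it is enough that $M^{(1)}$ satisfies (2) and leaves $m$ invariant. Without (1), the form $\mathcal E$ need not be Hermitian, but (4) holds with $2\,\Re\,\mathcal E(f,f)$ on the left. So $\Sigma$ is a finite subset of the open right half-plane. Lemma 3 is unchanged, and the limit points of $q$ are among the positive numbers $\Re(\mu)/r$, for $\mu\in\Sigma$. □

## 3 Global behavior of the spectral gap

We now work in the setting of Theorem 2. Put $b:=a/(d-1)$ and $r:=1-\lambda$. The kernel $M^{(a)}(x,y;\cdot)$ gives weight $(1+b)/d$ to each neighbor of $y$ other than $x$, and weight $(1+b)/d-b$ to $x$. In other words,

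$$M^{(a)}[F](x,y)\;=\;(1+b)f(y)-bF(y,x),\qquad\text{where } f(y):=\frac1d\sum_{z\sim y}F(y,z). \tag{6}$$

**Lemma 5** *A complex number $\zeta$ with $|\zeta|>b$ belongs to $\Theta_*(M^{(a)})$ if and only if, for some $\theta\in\Theta_*(L)$,*

$$\zeta^2-(1+b)\theta\zeta+b\;=\;0. \tag{7}$$

**Proof**

Let $F$ be nonzero and centered, with

$$\zeta F(x,y)=(1+b)f(y)-bF(y,x),$$

where $f$ is as in (6). Then $\nu[f]=0$. Also $f\neq0$, since otherwise taking maxima of moduli would give $|\zeta|=b$. Put $g(y):=d^{-1}\sum_{x\sim y}F(x,y)$. Averaging the equation over the neighbors $x$ of a fixed $y$, and separately over the neighbors $y$ of a fixed $x$, gives

$$\zeta g=f,\qquad \zeta f=(1+b)L[f]-bg.$$

Hence $(\zeta^2+b)f=(1+b)\zeta L[f]$. So $f$ is an eigenfunction of $L$, and its eigenvalue $\theta$ satisfies (7).

Conversely, assume (7) and let $h\neq0$ satisfy $\nu[h]=0$ and $L[h]=\theta h$. The function $F(x,y):=\zeta h(y)-bh(x)$ is centered, and it does not vanish when $y$ maximizes $|h|$. By (6) and (7),

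$$M^{(a)}[F](x,y)\;=\;\big((1+b)\theta\zeta-b\big)h(y)-b\zeta h(x)\;=\;\zeta F(x,y).$$

■

**Proof of Theorem 2**

For real $\theta$, the largest modulus of a root of (7) is $\sqrt b$ if $(1+b)^2\theta^2\leq4b$. Otherwise it is

$$\frac12\Big((1+b)|\theta|+\sqrt{(1+b)^2\theta^2-4b}\,\Big).$$

This modulus is nondecreasing in $|\theta|$ and at least $\sqrt b$. For $0<a<1$ we have $\sqrt b>b$, so by Lemma 5 its value at $|\theta|=r$ equals $1-\lambda(M^{(a)})$. By continuity, the same holds for $a=0$ and $a=1$.

Since $r^2=1-s^2$, the discriminant $(1+b)^2r^2-4b$ equals $(1-b)^2-(1+b)^2s^2$. It is nonnegative exactly when $a\leq a_0$. Thus, for $a\in[0,1]$,

$$1-\lambda(M^{(a)})\;=\;\begin{cases}\frac12\Big((1+b)r+\sqrt{(1-b)^2-(1+b)^2s^2}\,\Big) & \text{if } a\leq a_0,\\[1mm] \sqrt b & \text{if } a\geq a_0.\end{cases} \tag{8}$$

The second expression increases with $a$. The first is the largest root of

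$$p_b(t)\;:=\;t(t-r)+b(1-rt),$$

and it lies in $[0,1]$ because $M^{(a)}$ is Markovian. Let $a<a'\leq a_0\wedge1$, and let $t$ be this root for $b':=a'/(d-1)$. Then $p_b(t)\leq p_{b'}(t)=0$, so the largest root of $p_b$ is at least $t$. This proves both monotonicity statements.

The maximum of the gap is therefore attained at $a=a_0\wedge1$. Its value follows from (8), with $b=(1-s)/(1+s)$ if $a_0\leq1$ and $b=1/(d-1)$ if $a_0>1$. ■
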